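# Forgetting versus Optimism in Randomized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Q-learning explores by updating an ensemble of optimistically initialized Q-tables with random learning rates and acting greedily on their maximum. Existing guarantees also require stages and resets, and it has been unclear whether a better distribution of learning rates could replace them.

We show that none can. For every ensemble size, optimistic initialization and joint distribution of count-based learning rates, regret $R$ on constant-gap MDPs forces regret $\Omega(T/R)$ on another three-state MDP, unless $R\ge e^{\Omega(\sqrt H)}$. Here $T$ is the number of episodes and $H$ is the horizon. Thus logarithmic regret with polynomial dependence on $H$ is impossible. An algorithm that does not know $T$ either has linear regret forever on some MDP or needs superpolynomially many episodes on another.

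The tradeoff is tight up to polynomial factors in the size of the MDP, and plain Beta learning rates attain it. With a prior count tuned to $T$, they give regret $\widetilde O(\sqrt{H^4SAT}+H^4SA)$ for $S$ states and $A$ actions. Finally, mixing a small amount of the ordinary sample mean into the ensemble maximum removes the barrier. It achieves this bound and logarithmic regret simultaneously, without stages or resets.

## 1 Introduction

Most provably efficient variants of Q-learning explore through bonuses (Jin et al., 2018). Tiapkin et al. (2023) proposed an alternative that keeps the classical update: run several copies with Beta-distributed learning rates, and follow the largest estimate.

The learning rates then have two jobs. They must forget early targets, which were computed from inaccurate values. They must also preserve some of the optimistic initialization, which stands in for outcomes not yet seen. Tiapkin et al. (2023) separate these jobs by dividing learning into stages and resetting the ensemble after each one.

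Wang, Xu and Chi (2025) sought step-wise, or *agile*, updates. They asked whether one can simply randomize rates of order $H/m$, where $m$ is the visit count, and argued informally that optimism would disappear too quickly. Their algorithm, RandomizedQ, therefore mixes an agile ensemble with a staged one. In their theorems, however, the weight on the agile ensemble tends to zero. The underlying question remains:

> *How much exploration can randomized learning rates provide on their own, if we may choose their distribution freely?*

### 1.1 Main contribution

We call an algorithm *pure* if it uses only optimistic initialization, count-based random learning rates and the ensemble maximum (Definition 1).

- **A barrier for all pure algorithms.** Learning a constant-gap MDP within $M$ episodes forces regret $\Omega(T/M)$ on some other MDP. This holds up to $M=e^{\Omega(\sqrt H)}$, even for correlated rates tailored to every step, state and action. If different cells of the table draw their rates independently from one distribution, and initial values are polynomial in $H$, it holds up to $M=e^{\Omega(H)}$.
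- **A matching upper bound.** The agile ensemble of Wang et al. (2025), run by itself, traces out this tradeoff as its prior count varies. It achieves $\sqrt T$ regret although it loses exact optimism. Among bounds proportional to the inverse gap $1/\Delta_{\min}$ and polynomial in $H$, the best possible dependence on $T$ for pure algorithms is $T^{1/3}$.
- **A simple way around the barrier.** Giving weight $\widetilde\Theta(1/H)$ to one sample-mean table restores logarithmic regret. Almost all the weight stays on the agile ensemble, and the leading worst-case term improves on RandomizedQ by $\sqrt H$.

| Method | Stages and resets | Worst-case regret | Gap-dependent regret |
|---|---|---|---|
| Staged-RandQL (Tiapkin et al., 2023) | yes | $\sqrt{H^5SAT}$ | none given |
| RandomizedQ (Wang et al., 2025) | yes | $\sqrt{H^5SAT}$ | $H^6SA/\Delta_{\min}$ |
| Any pure algorithm (Corollary 1) | no | | at least $T^{1/3}/\Delta_{\min}$ |
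| Beta rates alone (Theorem 2) | no | $\sqrt{H^4SAT}$ | $H^7SA\,T^{1/3}/\Delta_{\min}$ |
| Beta rates and sample mean (Theorem 3) | no | $\sqrt{H^4SAT}$ | $H^6SA/\Delta_{\min}$ |

*Table 1. Logarithmic factors and lower-order terms are omitted. The lower bound is for $H\gtrsim\log^2T$. The two entries for Theorem 2 use different prior counts.*

### 1.2 Related works

**Q-learning with bonuses.** Jin et al. (2018) introduced the rate $(H+1)/(H+m)$ and obtained leading regret $\widetilde O(\sqrt{H^4SAT})$ with Bernstein bonuses. Variance reduction gives the minimax rate $\widetilde O(\sqrt{H^3SAT})$ (Zhang et al., 2020). Yang et al. (2021) proved logarithmic regret, and Zhang et al. (2026) give variance-aware refinements. Our upper bounds use the error recursion of Jin et al. and the weighted-sum argument of Yang et al. They do not improve on the best bonus-based rates.

**Randomized and ensemble exploration.** Agrawal et al. (2025) obtain $\widetilde O(\sqrt{H^5SAT})$ regret using Gaussian posteriors on Q-values. Cassel and Rosenberg (2026) reach the minimax rate with a different ensemble, based on quantiles of sample means. Miskala-Dinc and Prins (2026) report empirically that the resets in RandomizedQ hinder learning. In bandits, resampling without a prior can permanently abandon the best arm (Osband and Van Roy, 2015; Kveton et al., 2019). Our Lemma 1 is a quantitative version of that observation.

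**Learning rates and initial values.** The rate $1/m$ can make Q-learning very slow (Even-Dar and Mansour, 2003), and Li et al. (2024) prove lower bounds for constant and rescaled linear rates. These results concern particular schedules, whereas ours covers all count-based schedules, random or deterministic. Tuning initial optimism to a target accuracy goes back to Even-Dar and Mansour (2001) and Szita and Lőrincz (2008).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Logarithms are natural. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\log(2SAHT)$.

## 2 Problem Setup

**Finite-horizon MDPs.** An MDP has $S$ states, $A$ actions, horizon $H\ge2$, unknown transition kernels $P_h$, known rewards $r_h(s,a)\in[0,1]$, and a fixed initial state $s_1$. A triple $x=(h,s,a)$ is a *cell*.

A state may offer only some of the actions at a given step. A state that offers none is *terminal*: it pays a known amount in $[0,1]$ and ends the episode. That amount is both its true and its estimated value. An MDP is *standard* if all actions are offered everywhere, as in Wang et al. (2025).

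**Value functions and gaps.** The optimal values satisfy $V^\star_{H+1}=0$ and
$$Q_h^\star(s,a)=r_h(s,a)+P_{h,s,a}V^\star_{h+1},\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$
The gap of a cell is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$, and $\Delta_{\min}$ is the smallest positive gap. Let $\sigma_x^2$ be the variance of $V^\star_{h+1}$ under $P_{h,s,a}$, and let $\sigma_{\max}=\max_x\sigma_x\le H$.

**Learning goal.** If $\pi^t$ is the policy in episode $t$, then $\mathrm{Regret}_T=\sum_{t\le T}(V_1^\star-V_1^{\pi^t})(s_1)$. Write $\Delta_h^t$ for the gap of the action taken at step $h$ of episode $t$, set to zero once the episode has ended. Telescoping the Bellman equation gives
$$\mathbb E[\mathrm{Regret}_T]=\mathbb E\sum_{t\le T}\sum_{h\le H}\Delta_h^t .$$

## 3 Q-Learning with Randomized Learning Rates

### 3.1 Motivation

An outcome of probability $1/M$ may be absent from the first $M$ samples. No reweighting of those samples reveals it, so some table must retain about $1/M$ of its initial optimism. The rates of that table then sum to only about $\log M$.

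Passing information backward through many steps needs much more forgetting than this. Adding faster tables does not help, because the maximum never falls below the slow table's stale value. This is the source of the lower bound.

There are two ways to respond. One can accept a little pessimism, which is affordable when $T$ is known. Alternatively, one can let the slow table enter with a small *weight*, so that its stale targets are damped at every step.

### 3.2 Algorithm description

**Definition 1 (Pure algorithms).** A pure algorithm has an ensemble size $J$, initial offsets $v_x^j$, and learning rates $w^j_{x,m}\in[0,1]$ for $j\in[J]$ and $m\ge1$. The offsets satisfy $v_x^j\ge1$ for $h<H$ and $v_x^j\ge0$ for $h=H$. Offsets and rates may have any joint distribution that is independent of the MDP and its transitions. This distribution may depend on $S,A,H$ and $T$.

The algorithm initializes $Q_h^j(s,a)=r_h(s,a)+v_x^j$ and uses
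$$Q_h=\max_jQ_h^j,\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0.$$
It plays greedily with respect to $Q_h$, breaking ties by the lowest action index. Immediately after its $m$-th visit to $x=(h,s,a)$, with next state $s'$, it updates every head $j$:
$$Q_h^j(s,a)\leftarrow(1-w^j_{x,m})Q_h^j(s,a)+w^j_{x,m}\big(r_h(s,a)+V_{h+1}(s')\big).\tag{1}$$
The algorithm is *homogeneous* if the arrays $(w^j_{x,m})_{j,m}$ are i.i.d. across cells.

With $J=1$, this class contains greedy Q-learning with optimistic initialization and any count-based schedule. Our upper bounds concern the following procedure.

> **Algorithm 1.** Inputs: ensemble size $J$, inflation $\kappa$, prior count $n_0$, mixing weight $\eta$, and initial values $V^0_h$.
>
> Initialize $Q_h^1,\dots,Q_h^J$ and $Q_h^\flat$ to $r_h+V^0_{h+1}$. Throughout, use
> $$Q_h=(1-\eta)\max_jQ_h^j+\eta Q_h^\flat,\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0.$$
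> At every step:
> 1. Play greedily with respect to $Q_h$. Let this be the $m$-th visit to the cell.
> 2. For each $j$, draw an independent rate from $\mathrm{Beta}\big(\frac{H+1}{\kappa},\frac{n_0+m-1}{\kappa}\big)$ and apply (1).
> 3. Apply the same update to $Q_h^\flat$ with rate $1/(n_0+m)$.

For $\eta=0$, Algorithm 1 is pure and homogeneous. It is the agile ensemble of Wang et al. (2025) with the staged ensemble removed. It is also the basic RandQL recursion of Tiapkin et al. (2023), without their re-injection of prior targets.

## 4 Theoretical Guarantee

### 4.1 A barrier for every distribution of learning rates

The main theorem is proved in Appendix A.

**Theorem 1.** *Fix a pure algorithm for $S=3$, $A=2$ and horizon $H$, and an integer $M\ge2$. Suppose one of the following conditions holds.*

- *(a) $H\ge2+22\log^2(2M)$.*
- *(b) The algorithm is homogeneous, its offsets are at most $V_{\max}$, and $H\ge2+17\log(2MV_{\max})$.*
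- *(c) The algorithm is homogeneous, its offsets are $\lambda(H-h)$ for some $\lambda\ge1$, and $H\ge1100\lambda\log^2(2M\lambda)$.*

*Then the algorithm is slow or stuck, in the following sense.*

- ***Slow:*** *on some MDP with $\Delta_{\min}=1/2$, we have $\mathbb E[\mathrm{Regret}_{2M}]\ge M/8$.*
- ***Stuck:*** *on some MDP with $\Delta_{\min}=1/(2M)$, we have $\mathbb E[\mathrm{Regret}_T]\ge T/(512M)$ for every $T\ge2M$.*

*Under (c), the MDP can be chosen standard.*

Case (a) places no further restriction on the algorithm, and allows arbitrarily large initial values. Case (c) with $\lambda=2$ is exactly the model and initialization of Wang et al. (2025).

**Corollary 1.**

1. *Suppose a pure algorithm does not depend on $T$ and has expected regret $o(T)$ on every MDP of horizon $H$. For large $H$, it has expected regret at least $T/16$ on some MDP with $\Delta_{\min}=1/2$, at a time $T=e^{\Omega(\sqrt H)}$. If it is homogeneous with offsets polynomial in $H$, this time is $e^{\Omega(H)}$.*
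2. *If $T\ge8$ and $H\ge2+22\log^2(2T)$, every pure algorithm has $\mathbb E[\mathrm{Regret}_T]\ge T^{1/3}/(1024\Delta_{\min})$ on some MDP.*
3. *No family of pure algorithms guarantees expected regret $O\big((SAH\log T/\Delta_{\min})^C\big)$ for a constant $C$.*

*Proof.* For part 1, being stuck is excluded, so take the largest admissible $M$. For part 2, take $M=\lfloor T^{1/3}\rfloor$. For part 3, take $M=\lfloor T^{1/(2C+2)}\rfloor$ and $H=\lceil2+22\log^2(2T)\rceil$. Both alternatives then exceed the proposed bound for large $T$. ∎

### 4.2 A matching guarantee for Beta learning rates

From now on, set
$$L=c_0\log(2SAHT),\qquad J=\lceil c_1L^3\rceil,\qquad\kappa=c_1(H+1)L^3,\tag{2}$$
where $c_1=10^8$ and $c_0$ is a sufficiently large universal constant. We have not optimized constants or logarithms. The next two theorems are proved in Appendix C.

**Theorem 2.** *Run Algorithm 1 with (2), $\eta=0$, $V^0_{h+1}\in[H-h,2H]$, and any $n_0\ge7HL^2\kappa$. Put $\varepsilon=7HL^2\kappa/n_0=\widetilde O(H^2/n_0)$. Then*
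$$\mathbb E[\mathrm{Regret}_T]\le\widetilde O\Big(\sqrt{H^4SAT}+\frac{H^3T}{n_0}+HSA\,n_0+H^4SA\Big).\tag{3}$$
*Moreover, for a universal constant $c$,*
$$\mathbb E[\mathrm{Regret}_T]\le\widetilde O\Big(\frac{H^4\sigma_{\max}^2SA}{\Delta_{\min}}+H^2SA\,n_0+H^5SA\Big)+cH^2\varepsilon T\,\mathbf 1\{\Delta_{\min}<cH\varepsilon\}.\tag{4}$$

Ignoring polynomial factors in $S,A,H,\log T$, a prior count $n_0\le\sqrt T$ gives regret $n_0$ on constant-gap MDPs and $T/n_0$ on all MDPs. This matches Theorem 1.

Two choices deserve mention, each increased to $7HL^2\kappa$ if necessary.

- With $n_0=H\sqrt{T/(SA)}$, bound (3) becomes $\widetilde O(\sqrt{H^4SAT}+H^4SA)$.
- With $n_0=T^{1/3}$, use $\mathbf 1\{\Delta_{\min}<cH\varepsilon\}\le cH\varepsilon/\Delta_{\min}$ and $\Delta_{\min}\le H$ in (4). The result is $\widetilde O(H^7SA\,T^{1/3}/\Delta_{\min})$, matching the exponent in Corollary 1.

### 4.3 Logarithmic regret without stages or resets

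**Theorem 3.** *Run Algorithm 1 with (2), $\eta=1/(HL)$, $V^0_h=2H$ for all $h$, and $n_0=8HL^3\kappa$. Then*
$$\mathbb E[\mathrm{Regret}_T]\le\widetilde O\Big(\min\Big\{\sqrt{H^4SAT}+H^4SA,\ \ \frac{H^4\sigma_{\max}^2SA}{\Delta_{\min}}+H^5SA\Big\}\Big).$$

RandomizedQ adds both mixing and staged resets to a pure algorithm. Theorem 1 shows that some addition is necessary, and Theorem 3 shows that mixing is enough.

**Technical challenges.** A small forgetting budget does not by itself prevent fast learning. An algorithm could make one large update at each step, timed to form a backward sweep. Our lower bound defeats all such schedules by choosing the visit frequencies at different steps independently at random.

In the upper bounds, targets depend on earlier learning rates through the greedy policy. The concentration lemma of Wang et al. (2025) is stated for fixed coefficients, so we prove a bound for adaptively chosen targets (Lemma 6).

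**Memory and computation complexity.** Algorithm 1 stores $\widetilde O(SAH)$ numbers and performs $\widetilde O(A)$ operations and random draws per step.

## 5 Conclusion

Randomized learning rates alone give $\sqrt T$ regret when $T$ is known. With polynomial dependence on the horizon, they give neither logarithmic regret nor an anytime bound of order $T^{1-c}$. A small sample-mean component restores logarithmic regret.

The barrier does not cover rates that depend on observations or on the episode index, or non-greedy action selection. It also remains open whether $e^{\Omega(\sqrt H)}$ can be improved for arbitrary pure algorithms.

## Appendix A. Analysis: Lower Bound

The states are $0,1,2$ and the actions are $1,2$. Unspecified rewards are zero. Unreachable states have identical actions, so they create no gaps. All estimated values are nonnegative.

### A.1 A cell that forgets can get stuck

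Call a cell $x$ *retentive* if
$$\max_j\ v_x^j\prod_{m\le M}(1-w^j_{x,m})\ge\frac1{2M}.$$

**Lemma 1.** *If a cell $(h,s,1)$ with $2\le h\le H-1$ fails to be retentive with probability greater than $1/32$, the algorithm is stuck. In case (c) with $h=H-1$, the MDP can be chosen standard.*

*Proof.* Let all actions before step $h$ lead to $s$. At $(h,s)$, action 1 leads to a terminal payoff of $1$ with probability $1/M$, and to a terminal payoff of $0$ otherwise. Action 2 leads to a terminal payoff of $1/(2M)$. Action 1 is optimal, and $\Delta_{\min}=1/(2M)$.

The estimate of action 2 is always at least $1/(2M)$. With probability at least $\frac1{32}(1-1/M)^M\ge\frac1{128}$, the cell is not retentive and its first $M$ payoffs are zero. Its estimate after $M$ visits is then below $1/(2M)$, so it is played at most $M$ times. For $T\ge2M$,
$$\mathbb E[\mathrm{Regret}_T]\ge\frac1{128}\cdot\frac{T-M}{2M}\ge\frac T{512M}.$$

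In case (c), estimates at step $H$ are always exact. We may therefore replace each terminal state by an ordinary state whose two actions pay the same amount. ∎

We may now assume that each such cell is retentive with probability at least $31/32$. In case (c), we assume this only for $h=H-1$. It remains to show that the algorithm is slow.

### A.2 Two auxiliary lemmas

The first lemma removes any benefit of large initial values.

**Lemma 2.** *Let $q_0=v\ge1$ and $q_m=(1-w_m)q_{m-1}+w_my_m$, where $y_m\ge0$. Put $\rho_m=\min\{1,v\prod_{k\le m}(1-w_k)\}$ and suppose $\rho_M>0$. The modified rates $w'_m=1-\rho_m/\rho_{m-1}$ satisfy $\sum_{m\le M}w'_m\le\log(1/\rho_M)$ and, for $m\le M$,*
$$(1-q_m)_+\le(1-w'_m)(1-q_{m-1})_++w'_m(1-y_m)_+.\tag{5}$$

*Proof.* The sum bound follows from $w'_m\le\log(\rho_{m-1}/\rho_m)$. If $\rho_m=1$, then $q_m\ge1$ and (5) is trivial. If $\rho_{m-1}<1$, then $w'_m=w_m$ and (5) follows from convexity. Otherwise $\rho_{m-1}=1>\rho_m$. Then $w_m\ge w'_m$, so $q_m\ge\rho_m+w_my_m\ge1-w'_m(1-y_m)$. ∎

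By convexity, (5) also always holds with the original rates.

**Lemma 3.** *Let $\Phi\ge1$ be nondecreasing on $[M]$, and put $\|d\|=\max_nd(n)/\Phi(n)$ for nonnegative vectors $d$. Call $i\le n$ recent for $n$ if $\Phi(i)>\Phi(n)/e$. Let $K$ be a nonnegative lower-triangular matrix with row sums at most one. Then $\|Kd\|\le\|d\|$. If every row puts weight at most $1/2$ on its recent indices, then $\|Kd\|\le e^{-0.37}\|d\|$.*

*Proof.* We have $\sum_iK(n,i)\Phi(i)\le\Phi(n)$. Under the additional condition, this sum is at most $(\frac12+\frac1{2e})\Phi(n)\le e^{-0.37}\Phi(n)$. ∎

### A.3 Proof of Theorem 1 in cases (a) and (b)

**The instance.** At step 1, one action, the *exit*, leads to a terminal payoff of $1/2$. The other, the *entry*, leads into a corridor. At each step $h=2,\dots,H-1$, the corridor state is $1$ with probability $p_h$ and $0$ otherwise, independently of earlier states. Only action 1 is offered there. At step $H$ the corridor terminates with payoff zero. The only positive gap is that of the entry, which is $1/2$.

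For the initial cell $x=(1,s_1,a)$, define
$$G_a(m)=\tfrac12+\max_j\,(v_x^j-\tfrac12)\prod_{k\le m}(1-w^j_{x,k}).$$
This is its estimate after $m$ targets equal to $1/2$, and it is nonincreasing in $m$. Say that $a$ *prevails* if the greedy rule selects it when the estimates are $G_1(M)$ and $G_2(M)$. Some action prevails with probability at least $1/2$. Make that action the entry.

**Reduction to the corridor.** Draw the states of the first $M$ passes through the corridor in advance. Let $y_h(n)$ be the estimated value of the step-$h$ state of pass $n$, before that pass updates it.

Suppose the entry prevails and $y_2(n)\ge1/2$ for all $n\le M$. Then the entry's estimate stays at least $G_{\rm entry}(M)$ through its first $M$ visits. The exit cannot be chosen for the $(M+1)$-th time before the entry has been chosen $M$ times. The gaps in the first $2M$ episodes therefore sum to at least $M/2$. It suffices to show that this event has probability at least $1/4$.

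Select one head in each corridor cell, as specified below. The ensemble maximum dominates that head, so unrolling (5) gives
$$(1-y_h(n))_+\le\sum_{i<n}K_h(n,i)\,(1-y_{h+1}(i))_+.$$
Here $K_h$ is nonnegative with row sums at most one. It depends only on the selected rates and the states at step $h$. Its entry $K_h(n,i)$ is at most the selected rate used on pass $i$. Iterating and applying Markov's inequality,
$$\mathbb P\Big(\min_{n\le M}y_2(n)<\tfrac12\Big)\le2\sum_{n\le M}\mathbb E\big[(K_2\cdots K_{H-1}\mathbf 1)(n)\big].\tag{6}$$
This also holds conditionally on the offsets and rates.

**Case (a).** Draw the $p_h$ independently and uniformly from $[0,1]$, and put $U=\log(2M)$. Call a corridor step *good* if both its cells are retentive. Each step fails to be good with probability at most $1/16$, so at least half are good with probability at least $7/8$. Hence, with probability at least $3/8$, this holds and the entry prevails. Condition on such offsets and rates. The matrices $K_h$ are then independent.

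At good steps, select the heads that witness retention and use their modified rates. These sum to at most $U$ in each cell. At other steps, use any head with its original rates.

For either state, the probability that pass $i$ is its $m$-th visit is
$$\int_0^1\binom{i-1}{m-1}p^m(1-p)^{i-m}\,dp=\frac m{i(i+1)}\le\frac1{i+1}\qquad(m\le i).$$
Thus $\mathbb EK_h(n,i)\le2U/(i+1)$ at a good step. Take $\Phi(n)=n^{4U}$. The weight that row $n$ of $\mathbb EK_h$ puts on recent indices is at most
$$2U\int_{ne^{-1/(4U)}}^n\frac{du}u=\frac12.$$
By Lemma 3, the conditional probability in (6) is at most
$$2M\cdot M^{4U}e^{-0.185(H-2)}\le e^UM^{4U}e^{-4U^2}=(e/16)^U\le\tfrac13.$$
The desired event has probability at least $\frac38\cdot\frac23=\frac14$ on average over $(p_h)$. Some fixed choice of $(p_h)$ therefore works.

**Case (b).** Take every $p_h=0$ and put $U=\log(2MV_{\max})$. In each cell, select the head maximizing $\prod_{m\le M}(1-w^j_{x,m})$, and denote its original rates by $w_m$. Call the cell *frugal* if this product is at least $e^{-U}$, in which case $\sum_{m\le M}w_m\le U$. Every retentive cell is frugal.

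By homogeneity, the matrices $K_h$ are i.i.d. Define
$$\nu_m=\mathbb E[w_m\mathbf 1\{\text{frugal}\}],\qquad\Phi(n)=\exp\Big(4\sum_{m<n}\nu_m\Big)\le e^{4U}.$$
The recent indices below $n$ have total $\nu$-mass less than $1/4$. Their expected weight is therefore at most $1/4+1/32<1/2$. By Lemma 3, the probability in (6) is at most
$$2Me^{4U}e^{-0.37(H-2)}\le e^{-U}\le\tfrac14.$$
The desired event has probability at least $\frac12-\frac14=\frac14$. ∎

### A.4 Proof of Theorem 1 in case (c)

Put $U=\log(2M\lambda)$ and define frugal cells as in case (b). By our assumption at step $H-1$ and homogeneity, every cell is frugal with probability at least $31/32$.

For $0\le k\le H-1$, a *corridor of type $k$* has one state at each step $2,\dots,H$. Its two actions are identical, and they pay $1$ during the last $k$ steps and zero earlier. Attach it to an initial action. Let $F_k$ be the minimum of that action's estimate after $0,\dots,M$ visits, minus its immediate reward. The distribution of $F_k$ does not depend on that reward, and $F_k\le\lambda(H-1)$. We claim that
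$$\mathbb P\Big(F_k\ge\lambda(H-1)-\frac{H-1}3\Big)>\frac12.\tag{7}$$

**The claim implies the theorem.** Let $f_k$ be a median of $F_k$. By (7), all $H$ medians lie in an interval of length $(H-1)/3$. Hence $f_{k+1}\le f_k+1/3$ for some $k$.

Let action 1 pay $1/2$ and enter a corridor of type $k$. Let action 2 pay zero and enter a disjoint corridor of type $k+1$. This MDP is standard, and its only positive gap is that of action 1, which is $1/2$.

The two branches use independent rates. With probability at least $1/4$, we therefore have $F_k\ge f_k$ and $F_{k+1}\le f_{k+1}$, and so $F_k+1/2>F_{k+1}$. On this event, action 2 cannot be chosen $M+1$ times before action 1 is chosen $M$ times. This gives $\mathbb E[\mathrm{Regret}_{2M}]\ge M/8$.

**Proof of the claim.** Let $\ell=\lfloor(H-1)/(6\lambda)\rfloor\ge179U^2$ and $\bar v=\lambda(H-1-\ell)$. All initial values at steps $h\le\ell+1$ are at least $\bar v$. With $y_h(n)$ as before, define
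$$d_h(n)=\max_{i\le n}\,(1-y_h(i)/\bar v)_+,\qquad d_h(0)=0.$$
Fix $2\le h\le\ell+1$. Rewards are nonnegative, so $d_h(n)\le d_{h+1}(n)$.

The passes are now divided adaptively between two cells. In a frugal cell, *mark* the count $m\le M$ if $\lfloor4\sum_{i\le m}w_i\rfloor$ increases at $m$. There are at most $4U$ marks, and any run of unmarked counts has total rate below $1/4$.

If both cells are frugal, let $B$ contain all sums of one mark from each. Otherwise let $B$ be empty. Since $|B|\le16U^2$,
$$\Phi(n):=\exp\Big(4\sum_{i<n}\mathbb P(i\in B)\Big)\le e^{64U^2}.$$
This function does not depend on $h$.

Given $n$, let $i_0$ be its smallest recent index. With probability at least $1-\frac1{16}-\frac14=\frac{11}{16}$, both cells are frugal and $B\cap[i_0,n-1]$ is empty. In that event, one cell uses no marked count during passes $i_0,\dots,n-1$, since otherwise the sum of two such marks would lie in this interval. Its selected head puts weight at most $1/4$ on these passes. Hence
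$$d_h(n)\le\tfrac14d_{h+1}(n)+\tfrac34d_{h+1}(i_0-1).$$

The event depends only on rates at step $h$, whereas $d_{h+1}$ depends only on rates at later steps. Since $\frac{11}{16}\cdot\frac34>\frac12$,
$$\mathbb Ed_h(n)\le\tfrac12\mathbb Ed_{h+1}(n)+\tfrac12\mathbb Ed_{h+1}(i_0-1).$$
Lemma 3 and $d_{\ell+2}\le1$ give $\mathbb Ed_2(M)\le e^{64U^2-0.37\ell}<1/(12\lambda)$.

Thus $d_2(M)\le1/(6\lambda)$ with probability greater than $1/2$. In that event,
$$F_k\ge\bar v\Big(1-\frac1{6\lambda}\Big)\ge\lambda(H-1)-\frac{H-1}3,$$
which proves (7). ∎

## Appendix B. Aggregated Weights

We use the parameters of Theorem 2 or 3. If $n_0>T$, those theorems follow from $\mathrm{Regret}_T\le HT$. We therefore assume $n_0\le T$.

Fix a cell $x=(h,s,a)$, and draw its i.i.d. next states $s'_1,s'_2,\dots$ and its rates in advance. Define
$$\gamma=\frac{H+1}\kappa=\frac1{c_1L^3},\qquad N_m=\frac{H+n_0+m}\kappa,\qquad\alpha_m=\frac\gamma{N_m}.$$
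The $m$-th rate $w_m$ has distribution $\mathrm{Beta}(\gamma,N_m-\gamma)$ and mean $\alpha_m$. For $m\le T$ we have $3\le N_m\le3T$.

Suppressing the head index, the aggregated weights are
$$W_m^0=\prod_{k\le m}(1-w_k),\qquad W_m^i=w_i\prod_{k=i+1}^m(1-w_k).$$
They sum to one. Write $\alpha_m^i=\mathbb EW_m^i$.

### B.1 Properties of aggregated weights

**Lemma 4.** *For $1\le i\le m$ and integers $p\ge1$,*
$$\mathbb E(W_m^i)^p\le\frac{\gamma\,p!}{N_m^p},\qquad\sum_{i=1}^m(\alpha_m^i)^2\ge\frac{\alpha_m}2\big(1-(\alpha_m^0)^2\big).$$
*In particular, $\alpha_m^i\le\alpha_m$.*

*Proof.* Write $(u)_p=u(u+1)\cdots(u+p-1)$. As in Wang et al. (2025), the Beta moment formula gives
$$\mathbb E(W_m^i)^p=\frac{(\gamma)_p}{(N_i)_p}\prod_{k=i+1}^m\frac{(N_k-\gamma)_p}{(N_k)_p}\le\frac{(\gamma)_p}{(N_m)_p},$$
where we used $N_k-\gamma\le N_{k-1}$. The first bound follows from $\gamma\le1$.

The sum of squares obeys $u_m=(1-\alpha_m)^2u_{m-1}+\alpha_m^2$ with $u_0=0$. The second bound follows by induction, using $\alpha_{m-1}\ge\alpha_m$ and $(1-\alpha_m)^2+2\alpha_m\ge1$. ∎

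### B.2 Approximate optimism

Let $v=V^0_{h+1}$, $\mu=P_{h,s,a}V^\star_{h+1}$, $\sigma=\sigma_x$ and $z_i=V^\star_{h+1}(s'_i)-\mu$. For each head, define
$$D_m=\sum_{i=1}^mW_m^iz_i,\qquad Z_m=W_m^0(v-\mu)+D_m.$$
Thus $Z_m$ would be the head's error if its targets used the true values. Set
$$\tau_m=\frac\sigma{\sqrt{N_m}},\qquad b_m=\sigma\sqrt{L\alpha_m}=\frac{\tau_m}{10^4L},\qquad\Theta_m=2L\tau_m+\frac{2HL^2}{N_m}.$$

**Lemma 5.** *For each $m\in[T]$, with probability at least $1-O(JTe^{-L/2})$,*
$$\max_j|D_m^j|\le\Theta_m,\qquad\frac{|\sum_{i\le m}z_i|}{n_0+m}\le b_m+\frac{HL}{n_0+m},\qquad\max_jZ_m^j\ge b_m-\frac{7HL^2}{N_m}.$$

*Proof.* Lemma 4 gives $\mathbb E\exp(N_mW_m^i/2)\le2$. Thus $\max_{i\ge1}W_m^i\le2L/N_m$ except with probability $2Te^{-L}$. Bernstein's inequality, conditionally on the rates, now gives
$$\mathbb P(|D_m|>\Theta_m)\le4Te^{-L}.\tag{8}$$
A union bound proves the first assertion. The second follows from Bernstein's inequality and $2/(n_0+m)\le\alpha_m$. For the third, we distinguish three cases.

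*Case 1: $\alpha_m^0\ge3/4$.* Each head has $W_m^0\ge1/2$ with probability at least $1/2$. Some head does so except with probability $2^{-J}$. Since $V^\star_{h+1}\le H-h\le v$, we have $\sigma^2\le H(v-\mu)$. Therefore
$$b_m+\Theta_m\le3L\tau_m+\frac{2HL^2}{N_m}\le\frac{v-\mu}2+\frac{7HL^2}{N_m},$$
and that head satisfies the assertion.

*Case 2: $\tau_m\le HL/N_m$.* Here $b_m+\Theta_m\le5HL^2/N_m$, so $Z_m\ge-\Theta_m$ suffices.

*Case 3: neither condition holds.* Let $\bar D_m=\sum_{i\ge1}\alpha_m^iz_i$ be the mean of $D_m$ given the samples $z$. Bernstein's inequality gives
$$|\bar D_m|\le\sqrt2\,b_m+HL\alpha_m\le3b_m$$
except with probability $2e^{-L}$.

Given $z$, the law of total variance yields
$$\operatorname{Var}(D_m\mid z)=\mathbb E(1-w_m)^2\operatorname{Var}(D_{m-1}\mid z)+\operatorname{Var}(w_m)(z_m-\bar D_{m-1})^2.$$
Since $N_i\ge3$, we have $\operatorname{Var}(w_i)\ge\alpha_i^2/(2\gamma)$. Unrolling gives
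$$\operatorname{Var}(D_m\mid z)\ge\frac1{2\gamma}\sum_{i=1}^mU_i,\qquad U_i=(\alpha_m^i)^2(z_i-\bar D_{i-1})^2.$$

Each $U_i$ lies in $[0,H^2\alpha_m^2]$, and its mean given earlier samples is at least $(\alpha_m^i)^2\sigma^2$. By Lemma 4, these means sum to at least $\sigma^2\alpha_m/5$. Apply the exponential Markov inequality, using $e^{-u}\le1-u/2$ on $[0,1]$. Except with probability $e^{-L}$,
$$\sum_iU_i\ge\frac{\sigma^2\alpha_m}{10}-H^2\alpha_m^2L\ge\frac{\sigma^2\alpha_m}{20}.$$
The last step uses $\sigma^2>H^2L^2/N_m$. Hence $\operatorname{Var}(D_m\mid z)\ge\tau_m^2/40$.

By (8) and Markov's inequality, $\mathbb P(|D_m|>\Theta_m\mid z)\le\delta:=4Te^{-L/2}$ except with probability $e^{-L/2}$. Condition on samples satisfying this bound and the preceding mean and variance bounds. Put $Y=(D_m-\bar D_m)/\tau_m$. Since $\Theta_m\le4L\tau_m$ and $H/\tau_m\le3T$,
$$\mathbb EY=0,\qquad\mathbb EY^2\ge\tfrac1{40},\qquad|Y|\le3T,\qquad\mathbb P(|Y|>5L)\le\delta.$$

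For large $c_0$ we have $9T^2\delta\le u:=1/(2400L)$. From $\mathbb EY^2\le5L\,\mathbb E|Y|+9T^2\delta$, we obtain $\mathbb EY_+=\frac12\mathbb E|Y|\ge3u$. On the other hand,
$$\mathbb EY_+\le u+5L\,\mathbb P(Y>u)+3T\delta.$$
Thus $\mathbb P(Y>u)\ge1/(12000L^2)$.

The heads are independent given $z$, so one has $Y>u$ except with probability $e^{-L}$. For that head, $Z_m\ge D_m\ge u\tau_m-3b_m\ge b_m$. ∎

### B.3 Concentration for adaptive targets

Let $\beta_m=H/(H+n_0+m)$, and let $\beta_m^i$ be the aggregated weights of these deterministic rates. For $\Pi_m=\prod_{k=i+1}^m(1-\beta_k)$, we have
$$(H-1)\Pi_m=(H+n_0+m)\Pi_m-(H+n_0+m+1)\Pi_{m+1}.$$
Telescoping gives
$$\sum_{m\ge i}\beta_m^i\le1+\frac2H\quad(i\ge1),\qquad\sum_{m\ge0}\beta_m^0\le\frac{4n_0}H.\tag{9}$$

**Lemma 6.** *Let $\xi_0,\xi_1,\ldots\in[0,4H]$. Suppose each $w_m$ is independent of $(\xi_0,\dots,\xi_m,w_1,\dots,w_{m-1})$. For each $m$, with probability at least $1-e^{-L}$,*
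$$\sum_{i=0}^mW_m^i\xi_i\le\beta_m^0\xi_0+\Big(1+\frac2H\Big)\sum_{i=1}^m\beta_m^i\xi_i+\frac{8H(H+1)L}{N_m}.$$

*Proof.* Let $X_m$ be the left side and $Y_m$ the sum of the first two terms on the right. Then $X_0=Y_0$, and
$$X_m=X_{m-1}+w_m(\xi_m-X_{m-1}),\qquad Y_m=(1-\beta_m)Y_{m-1}+\beta_m(1+2/H)\xi_m.$$
Lemma 4 implies $\mathbb E e^{uN_mw_m}\le e^{\gamma u+2\gamma u^2}$ for $|u|\le1/2$. Put $\zeta_m=N_m/(8H(H+1))$, and use $(\xi_m-X_{m-1})^2\le4H(\xi_m+X_{m-1})$. Taking expectation over $w_m$ alone,
$$
\begin{aligned}
\frac1{\zeta_m}\log\mathbb E_{w_m}e^{\zeta_mX_m}
&\le X_{m-1}+\alpha_m(\xi_m-X_{m-1})+\frac{\alpha_m}{H+1}(\xi_m+X_{m-1})\\
&=(1-\beta_m)X_{m-1}+\beta_m(1+2/H)\xi_m.
\end{aligned}
$$
Consequently,
$$\mathbb Ee^{\zeta_m(X_m-Y_m)}\le\mathbb Ee^{\zeta_m(1-\beta_m)(X_{m-1}-Y_{m-1})}.$$
Since $\zeta_m(1-\beta_m)\le\zeta_{m-1}$, Jensen's inequality and induction bound this by one. Markov's inequality completes the proof. ∎

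## Appendix C. Analysis: Regret Bounds

We prove Theorems 2 and 3 together. For Theorem 2, $\varepsilon\le1$ is as stated. For Theorem 3, set $\varepsilon=0$.

A superscript $t$ on a table denotes its value at the start of episode $t$. Define
$$\xi_h^t=(V_h^t-V_h^\star)(s_h^t)+(H-h+1)\varepsilon.$$
After termination, set $\xi_h^t=(H-h+1)\varepsilon$. All estimates are at most $3H$, so $\xi_h^t\le4H$. Greediness gives
$$\xi_h^t+\Delta_h^t=(Q_h^t-Q_h^\star)(s_h^t,a_h^t)+(H-h+1)\varepsilon.$$

For a cell $x$ at step $h$ visited in episodes $t_1<t_2<\cdots$, write $\xi_i=\xi_{h+1}^{t_i}$ and $\xi_0=v-\mu+(H-h)\varepsilon$. After $m$ updates, its entries satisfy
$$
\begin{aligned}
Q^j-Q^\star+(H-h)\varepsilon&=D_m^j+\sum_{i=0}^mW_m^{j,i}\xi_i,\\
Q^\flat-Q^\star+(H-h)\varepsilon&=\frac{n_0\xi_0+\sum_{i=1}^m(z_i+\xi_i)}{n_0+m}.
\end{aligned}\tag{10}
$$

Each target is determined before its rate is used. Lemma 6 therefore applies to $(\xi_i)_+$, padded with zeros after the last visit. Let $\mathcal E$ be the event that Lemmas 5 and 6 hold for all cells, heads and $m\le T$. For large $c_0$, its complement has probability at most $1/(HT)$ and contributes at most $H$ to expected regret. We work on $\mathcal E$.

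### C.1 Optimism and error recursion

We show by backward induction that
$$V_h^t(s)\ge V_h^\star(s)-(H-h+1)\varepsilon\quad\text{for all }t,h,s.\tag{11}$$
This is clear at step $H+1$ and at terminal states. If it holds at step $h+1$, every $\xi_i$ in (10) is nonnegative. Unvisited cells are optimistic, so consider $m\ge1$.

For Theorem 2, Lemma 5 gives $Q-Q^\star+(H-h)\varepsilon\ge\max_jZ_m^j\ge-\varepsilon$.

For Theorem 3, we have $v-\mu\ge H$. Lemma 5 then gives
$$Q-Q^\star\ge(1-2\eta)b_m+\frac{H\big(\eta(n_0-L)-7L^2\kappa\big)}{n_0+m}\ge0.$$
Maximizing over actions proves (11). In particular, every $\xi_h^t$ is nonnegative.

Now insert the upper bounds of Lemmas 5 and 6 into (10). For $m\ge0$,
$$\xi_h^{t_{m+1}}+\Delta_h^{t_{m+1}}\le\sum_{i=1}^m\Gamma_{m,i}\,\xi_{h+1}^{t_i}+\varepsilon+2L\sigma_x\sqrt{\frac\kappa{m+1}}+g_m,\tag{12}$$
where
$$\Gamma_{m,i}=\Big(1+\frac2H\Big)\beta_m^i+\frac\eta{n_0+m},\qquad g_m=O\Big(H\beta_m^0+\frac{H^2L^2}{N_m}+\frac{H\eta n_0}{n_0+m}\Big).$$
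By (9) and $\eta\le1/(HL)$, every row and column of $\Gamma$, restricted to $m\le T$, sums to at most $1+7/H$. Also,
$$\sum_{m=0}^Tg_m\lesssim\Lambda:=n_0+H^2L^3\kappa.$$
In an episode that has already ended, the corresponding relation is simply $\xi_h^t+\Delta_h^t=\xi_{h+1}^t+\varepsilon$.

### C.2 Gap-independent bound

Let $n_x$ be the total number of visits to $x$, and put $\Xi_h=\sum_t\xi_h^t$. Summing (12) gives
$$\Xi_h+\sum_t\Delta_h^t\le(1+7/H)\,\Xi_{h+1}+B_h,$$
where
$$B_h\lesssim\varepsilon T+SA\Lambda+L\sqrt\kappa\sum_{x\text{ at step }h}\sigma_x\sqrt{n_x}.$$
Since $\Xi_{H+1}=0$, every $\Xi_h$ is at most $e^7\sum_kB_k$. Summing the inequality over $h$ and using $\Xi_1\ge0$ now gives
$$\sum_{t,h}\Delta_h^t\le\frac7H\sum_h\Xi_{h+1}+\sum_hB_h\lesssim\sum_hB_h.$$

It remains to bound the variances. In any episode, the process $Y_h=V_h^\star(s_h)$, stopped at termination, is a supermartingale in $[0,H]$. Write $\mathbb E_h$ for expectation given the history through action $h$. Then
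$$\mathbb E\sum_h\operatorname{Var}_h(Y_{h+1})\le H^2+\mathbb E\sum_h\big(Y_h^2-(\mathbb E_hY_{h+1})^2\big)\le H^2+2H\,\mathbb E\sum_h(Y_h-Y_{h+1})\le3H^2.$$
By Cauchy–Schwarz, $\mathbb E\sum_x\sigma_x\sqrt{n_x}\le\sqrt{3H^3SAT}$. Therefore
$$\mathbb E[\mathrm{Regret}_T]\lesssim L\sqrt{\kappa H^3SAT}+H\varepsilon T+HSA\Lambda.$$
This proves (3) and the first bound of Theorem 3.

### C.3 Gap-dependent bound

Fix a step $h$ and any set $\mathcal T$ of $n$ episodes. Start with weights $\omega_h^t=\mathbf 1\{t\in\mathcal T\}$. For each cell at step $k\ge h$, propagate them by
$$\omega_{k+1}^{t_i}=\sum_{m\ge i}\omega_k^{t_{m+1}}\Gamma_{m,i}.$$
Leave the weights of ended episodes unchanged. The row and column bounds on $\Gamma$ imply that, at every step, each weight is at most $e^7$ and their sum is at most $e^7n$.

For weights $0\le\omega_m\le e^7$, the sum $\sum_m\omega_m/\sqrt{m+1}$ is largest when the mass is on the smallest indices. It is therefore at most $2\sqrt{e^7\sum_m\omega_m}$. Apply (12) successively at steps $h,\dots,H$, using this fact and Cauchy–Schwarz over cells. For a universal constant $C$,
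$$\sum_{t\in\mathcal T}\Delta_h^t\le CH\Big(\varepsilon n+L\sigma_{\max}\sqrt{\kappa SAn}+SA\Lambda\Big).\tag{13}$$

This holds pathwise on $\mathcal E$, so we may choose
$$\mathcal T=\big\{t:\Delta_h^t\ge\max(\Delta_{\min},\,2CH\varepsilon)\big\}.$$
Let $G$ be the left side of (13). Then $CH\varepsilon n\le G/2$ and $n\le G/\Delta_{\min}$. Solving for $G$ gives
$$G\lesssim\frac{H^2L^2\kappa\,\sigma_{\max}^2SA}{\Delta_{\min}}+HSA\Lambda.$$

The other episodes contribute at most $2CH\varepsilon T$ at step $h$, and they contribute nothing if $\Delta_{\min}\ge2CH\varepsilon$. Summing over $h$ proves (4). Taking $\varepsilon=0$ and $n_0=\widetilde O(H^2)$ proves the second bound of Theorem 3. ∎
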